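\documentclass[11pt]{article}
\usepackage[a4paper,left=2.4cm,right=2.4cm,top=3.2cm,bottom=3.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\otimes}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Elementary certification of unitary channels\\ with the symmetric subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Xie's theorem that $O(d^2/\eps)$ uses suffice to test, with perfect completeness, whether an unknown $d$-dimensional unitary is equal to or $\eps$-far from a second unitary, which may also be unknown.
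The original proof relies on Schur-Weyl duality and the Weyl character formula.
Ours relies on one cancellation in a sum of monomials and on a probe state with random signs.
It also gives more: $O(d/\eps)$ parallel uses suffice, and no ancilla is needed for any $d$ or $\eps$.
We further show that Xie's companion result on finite sets of states cannot hold with perfect completeness, and we include a short proof of the known version without it.
\end{abstract}

\section{Introduction and previous work}\label{sec:intro}

Before a quantum device is put to use, one wants evidence that it behaves as intended.
{\em Tomography} supplies this evidence by reconstructing the whole device.
{\em Certification} asks only for a yes-or-no answer and can be much cheaper; see the survey \cite{MdW}.

A certification task consists of a property, a distance and a parameter $0<\eps\le1$.
A {\em tester} is a quantum algorithm, possibly using classical randomness, that meets two requirements:

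(1) (Completeness) An object with the property is accepted with probability at least $2/3$.

(2) (Soundness) An object at distance at least $\eps$ from the property is accepted with probability at most $1/3$.

Completeness is {\em perfect} if the probability in (1) equals $1$.
For pure states we use the trace distance, and for $U,V\in\mathrm{U}(d)$ with $d\ge2$ we use the trace distance of the Choi states:
\[
\mathrm{D}(\psi,\varphi)=\sqrt{1-|\langle\psi|\varphi\rangle|^2}\,,\qquad
\dist(U,V)=\sqrt{1-\big|\tfrac1d\tr(U^\dagger V)\big|^2}\,.
\]
Thus $\dist(U,V)=0$ exactly when $U$ and $V$ agree up to a phase.

Comparing Choi states tests equality of unitaries with $O(\eps^{-2})$ uses \cite{MdW}.
The main theorem of Xie \cite[Theorem 6]{Xie21} gives a tester with perfect completeness and $O(d^2/\eps)$ uses, where $U$ is unknown and $V$ is known or unknown.
That tester applies the unitaries in parallel and never calls their inverses.
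It needs no ancilla if $d=2$, or if $\eps$ is small enough in terms of $d$.
Its probe state is maximally entangled between the irreducible representation of a staircase partition and the corresponding multiplicity space.
The analysis uses Schur-Weyl duality, the Weyl character and dimension formulas, and estimates on the dimensions of representations of the symmetric group.
The same proof appears in \cite{Xie22}, and we know of no other proof of the full statement.

Other methods cover parts of it.
If $V$ is known, one can magnify the error by iterating $V^\dagger U$.
In this way Chen, Wang and Zhang \cite{CWZ} obtain perfect completeness with $O(d/\eps)$ sequential uses, even for noisy channels and the diamond distance.
If inverses of the unknown unitaries are supplied, amplitude amplification applies \cite{MdW}, and $O(\sqrt d/\eps)$ uses suffice in diamond distance \cite{JO,BW}.
Neither route is open when both unitaries are unknown and only run forward; see \cite{TW} on the need for inverses.
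In that setting the tomography algorithm of \cite{HKOT} gives $O(d^2/\eps)$ uses, but with two-sided error.
The comparison of two unknown unitaries has also been studied for randomly drawn pairs \cite{SZ,HSM}.

We prove Xie's theorem with $O(d/\eps)$ uses and no ancilla.
From \cite{Xie21} we keep the overall plan: bound a normalized character, then compare two output states by a projection or a swap test.
The new step is to work in the symmetric subspace, where the character is simply the sum of all monomials of a given degree in the eigenvalues.
Multiplying this sum by the difference of two eigenvalues cancels almost every term.
This cancellation is the classical divided-difference recurrence for complete homogeneous symmetric polynomials.
The symmetric subspace has no multiplicity space to serve as a reference system, so we use random signs instead, as in Hutchinson's trace estimator \cite{Hut}.
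Random inputs have been used before to avoid ancillas in certification \cite{FFGO}, and measurements on the symmetric subspace have been used to estimate the similarity of unitaries \cite{ZWYXZ}.

Section \ref{sec:review} recalls the symmetric subspace.
Section \ref{sec:states} deals with the result of \cite{Xie21} on sets of states and is independent of the rest.
Section \ref{sec:unitary} proves the main theorem, and Section \ref{sec:disc} closes with some remarks.

\section{Review on the symmetric subspace}\label{sec:review}

Fix $n\ge1$ and let $\Mc$ be the set of tuples $m=(m_1,\dots,m_d)$ of nonnegative integers with sum $n$.
Given an orthonormal basis of $\Cb^d$, let $\ket m\in(\Cb^d)^{\ot n}$ be the normalized sum of all basis strings in which each symbol $i$ occurs $m_i$ times.
These vectors form an orthonormal basis of the subspace $\Sc$ of permutation-invariant vectors, so
\[
N:=\dim\Sc=|\Mc|=\binom{n+d-1}{d-1}\ge n+1\,.
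\]
For $W\in\mathrm{U}(d)$, the operator $W^{\ot n}$ commutes with permutations and hence restricts to a unitary $W_n$ on $\Sc$.
Let $x_1,\dots,x_d$ be the eigenvalues of $W$.
If the vectors $\ket m$ are built from an eigenbasis of $W$, then $W_n$ multiplies $\ket m$ by $x^m:=x_1^{m_1}\cdots x_d^{m_d}$.
Therefore
\begin{equation}\label{eq:trace}
\tr W_n=\sum_{m\in\Mc}x^m\,.
\end{equation}

The {\em swap test} \cite{BCWW} is the two-outcome measurement that accepts on the projector $\frac12(\one+F)$, where $F$ exchanges two registers.
It accepts $\ket\alpha\ket\beta$ with probability $\frac12(1+|\langle\alpha|\beta\rangle|^2)$.

\section{Testing membership of a finite set of states}\label{sec:states}

According to \cite[Theorem 2]{Xie21}, membership of an unknown pure state in a known finite set $\Pc$ can be tested with perfect completeness from $O(\eps^{-4}\ln|\Pc|)$ copies.
The argument there treats the outcomes of noncommuting observables, measured on the same copies, as independent.
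The statement itself needs a correction.

\begin{prop}\label{prop:false}
For every $k\ge2$ there is a set $\Pc$ of $k$ pure qubit states for which any tester with perfect completeness and $\eps=1/2$ needs at least $k$ copies.
\end{prop}
\begin{proof}
Take $\ket{\varphi_t}\propto\ket0+t\ket1$ for $k$ distinct values $t\in[0,1]$.
The state $\ket1$ has distance at least $1/\sqrt2$ from each of them.
Suppose the tester uses $n<k$ copies, and let $R\ge0$ be its POVM element for rejection.
Perfect completeness forces $R(\ket0+t\ket1)^{\ot n}=0$ at $k$ values of $t$.
The left side is a polynomial in $t$ of degree less than $k$, so all its coefficients vanish.
The coefficient of $t^n$ is $R\ket1^{\ot n}$, so $\ket1$ is never rejected.
\end{proof}

Without perfect completeness, the better bound $O(\eps^{-2}\ln|\Pc|)$ is due to Harrow, Lin and Montanaro \cite{HLM}.
We include a proof, which uses the same sum of projectors as theirs together with a variant of the pretty good measurement.

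\begin{prop}
Let $0<\eta\le1/3$.
Membership in a finite set $\Pc$ of pure states can be tested from $n=\lceil\eps^{-2}\ln(3|\Pc|/\eta)\rceil$ copies, with members rejected with probability at most $\eta$.
\end{prop}
\begin{proof}
Put $\Lambda=\sum_{\varphi\in\Pc}(\ket\varphi\bra\varphi)^{\ot n}$ and $Q=(\ket\psi\bra\psi)^{\ot n}$, where $\psi$ is the unknown state.
Accept on the POVM element $M=\Lambda(\Lambda+\eta\one)^{-1}$.
If $\psi\in\Pc$, then $\Lambda\ge Q$.
Inversion reverses the operator order, so $\one-M=\eta(\Lambda+\eta\one)^{-1}\le\eta(Q+\eta\one)^{-1}$, and the rejection probability is at most $\eta/(1+\eta)$.
If $\mathrm{D}(\psi,\Pc)\ge\eps$, then $M\le\Lambda/\eta$ gives $\tr(MQ)\le|\Pc|(1-\eps^2)^n/\eta\le1/3$.
\end{proof}

\section{Testing equality of unitary quantum channels}\label{sec:unitary}

For a qubit, \eqref{eq:trace} is a geometric sum, which telescopes when multiplied by $x_1-x_2$.
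The same step works in every dimension.

\begin{lem}\label{lem:cancel}
Any two eigenvalues $x_1,x_2$ of $W\in\mathrm{U}(d)$ satisfy
\[
|x_1-x_2|\,\frac{|\tr W_n|}{N}\le\frac{2d}{n}\,.
\]
\end{lem}
\begin{proof}
By \eqref{eq:trace}, $x_i\tr W_n$ is the sum of all monomials of degree $n+1$ that contain the variable $x_i$.
In $(x_1-x_2)\tr W_n$ the monomials containing both $x_1$ and $x_2$ cancel, leaving
\[
(x_1-x_2)\tr W_n=x_1\sum_{m\in\Mc:\,m_2=0}x^m\;-\;x_2\sum_{m\in\Mc:\,m_1=0}x^m\,.
\]
Each of the two sums has $\binom{n+d-2}{d-2}=\frac{d-1}{n+d-1}N\le\frac dnN$ terms, all of modulus $1$.
\end{proof}

As in \cite{Xie21}, a tester uses {\em no ancilla} if each qudit it prepares is sent through one of the unitaries and the final measurement acts on these qudits alone.

\begin{thm}\label{thm:main}
Let $U\in\mathrm{U}(d)$ be unknown, let $V\in\mathrm{U}(d)$ be known or unknown, and put $n=\lceil10d/\eps\rceil$.
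The cases $\dist(U,V)=0$ and $\dist(U,V)\ge\eps$ can be told apart with perfect completeness by at most $2n=O(d/\eps)$ uses of each unitary.
The uses are parallel, and no ancilla, inverse or controlled unitary is needed.
\end{thm}
\begin{proof}
Let $\ket{e_1},\dots,\ket{e_N}$ be any fixed orthonormal basis of $\Sc$.
Draw independent uniform signs $s_j\in\{\pm1\}$ and set
\[
\ket\psi=\frac1{\sqrt N}\sum_{j=1}^Ns_j\ket{e_j}\,.
\]
If $V$ is known, prepare $U^{\ot n}\ket\psi$ and accept on the projector onto $V^{\ot n}\ket\psi$.
If $V$ is unknown, apply the swap test to $U^{\ot n}\ket\psi$ and $V^{\ot n}\ket\psi$; do this twice with independent signs, and accept if both tests accept.
With $W=U^\dagger V$ and $p=\E|\bra\psi W_n\ket\psi|^2$, the two testers accept with probability $p$ and $\big(\frac{1+p}2\big)^2$ respectively.
If $\dist(U,V)=0$, then $W$ is a phase and $p=1$, so completeness is perfect.

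Now let $\dist(U,V)\ge\eps$.
The eigenvalues of $W$ satisfy
\[
\sum_{i,j=1}^d|x_i-x_j|^2=2d^2-2|\tr W|^2\ge2d^2\eps^2\,,
\]
so two of them are at least $\sqrt2\,\eps$ apart.
Lemma \ref{lem:cancel} then gives $|\tr W_n|/N\le\sqrt2\,d/(n\eps)\le\sqrt2/10$.

To pass from the trace to $p$, write $w_{jk}=\bra{e_j}W_n\ket{e_k}$ and expand
\[
N\bra\psi W_n\ket\psi=\tr W_n+\sum_{j<k}s_js_k(w_{jk}+w_{kj})\,.
\]
The random variables $1$ and $s_js_k$ $(j<k)$ are orthonormal, and $\sum_{j,k}|w_{jk}|^2=N$ because $W_n$ is unitary.
Since $N\ge n+1\ge21$,
\[
p=\frac{|\tr W_n|^2+\sum_{j<k}|w_{jk}+w_{kj}|^2}{N^2}\le\frac{|\tr W_n|^2}{N^2}+\frac2N\le\frac1{50}+\frac2{21}<\frac18\,.
\]
The two acceptance probabilities are thus below $1/8$ and $(9/16)^2$, and both numbers are less than $1/3$.
\end{proof}

Theorem \ref{thm:main} implies \cite[Theorem 6]{Xie21}.
For $d=2$ it also gives the two ancilla-free qubit results \cite[Theorems 3 and 4]{Xie21}.

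\section{Discussion}\label{sec:disc}

The soundness proof needs only one pair of separated eigenvalues, so it also applies to the diamond distance.
The channels of $U$ and $V$ have diamond distance at most $2\|V-x_1U\|=2\max_j|x_j-x_1|$, where $\|\cdot\|$ is the operator norm.
Diamond distance at least $\eps$ therefore gives two eigenvalues at least $\eps/2$ apart, and the same testers work with $n=\lceil30d/\eps\rceil$.

Our probe is random, whereas the probe in \cite{Xie21} is fixed.
If an ancilla is allowed, one may replace $\ket\psi$ by a maximally entangled state on $\Sc\ot\Cb^N$.
The overlap of the two output states is then exactly $\tr W_n/N$, and the last step of the proof disappears.
Like \cite{Xie21}, we have counted only uses of the unitaries, and not the gates needed to prepare and measure the probe.

Xie \cite{Xie21} asked whether the staircase representation is the best choice for this task.
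For constant $\eps$ and growing $d$ it is not: a nontrivial staircase requires at least $\binom d2$ uses, while the symmetric subspace requires $O(d)$.
We do not claim that $O(d/\eps)$ is optimal for $\dist$.
Indeed, when $\eps$ is much larger than $1/d$, the Choi-state bound $O(\eps^{-2})$ is smaller.

\end{document}
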